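# Convergence of a Perturbed Bregman Proximal Linearized ADMM to Directional and Second-Order Stationary Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pham, Dao, Eberhard and Sultanova proved that their Bregman proximal linearized ADMM converges to a limiting stationary point when the subtracted function has a Lipschitz gradient and a Kurdyka–Łojasiewicz inequality holds. We remove the smoothness assumption and strengthen the conclusion. The only change to the method is a random perturbation, with log-uniform radius, whenever the step falls below a tolerance, which is then squared. No function values are used and no step is rejected. For every coercive semi-algebraic problem in their class, the full sequence almost surely has finite length and converges to a Fréchet stationary point. If the subtracted function has a Lipschitz gradient, or is a nondegenerate maximum of such functions, the limit is also second-order stationary. The separable terms need only be lower semicontinuous, and no genericity, active manifold or isolation of critical points is assumed.

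**Mathematics Subject Classification (MSC 2020):** 90C26, 49M27, 65K05.

## 1. Introduction

All spaces are Euclidean, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We write $\mathbb B(v,r)$ for a closed ball and $\operatorname{Im}(M)$ for the image of a matrix $M$.

We study the problem
$$
\min_{x\in\mathbb R^d,\ y\in\mathbb R^q}\ F(x,y):=\sum_{i=1}^m f_i(x_i)+H(y)+P(x)-G(x)\quad\text{s.t.}\quad \sum_{i=1}^mA_ix_i+By=b. \tag{1}
$$
Here $x=(x_1,\dots,x_m)$, each $f_i$ is proper and lower semicontinuous, $H$ and $P$ have Lipschitz gradients, and $G$ is finite and weakly convex.

Pham, Dao, Eberhard and Sultanova [1] introduced the Bregman proximal linearized ADMM (BPL-ADMM) for (1). Their main result [1, Theorem 3.2] states that the iterates have finite length and converge to a point $v^*$ with $0\in\partial_L\mathcal L_\rho(v^*)$, where $\mathcal L_\rho$ is the augmented Lagrangian. It assumes a Kurdyka–Łojasiewicz (KL) inequality and Lipschitz continuity of $\nabla G$. The latter excludes the norms that are commonly subtracted in applications.

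For nonsmooth $G$, a merit function involving the conjugate of $G$ gives full convergence of related methods [2, 3, 4], including a recent ADMM for fractional programs [5]. The limit is then only a critical point, and may admit a descent direction.

Directional stationarity rules out such directions. It was obtained for cluster points in [6, 7] when $G$ is a finite maximum of smooth functions, and for more general objectives by random exploration steps in [8]. Le Thi, Huynh and Pham Dinh [9] prove full convergence for difference-of-convex (DC) programs in which $G$ is a finite maximum of $C^{1,1}$ functions. The work closest to ours is that of Feng and Yuan [10], who perturb the iterates of the DC algorithm at random. They prove that cluster points are directionally stationary, and ask whether the entire sequence converges almost surely to such a point.

Second-order guarantees are known for Bregman ADMM on smooth problems [11]. For nonsmooth problems, the general results [12, 13] concern saddle points on active manifolds; see also [14] for sparse models without strict complementarity.

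Our main result, Theorem 3.2, gives almost sure convergence with finite length to a point satisfying $0\in\widehat\partial\mathcal L_\rho(v^*)$. This implies both directional and limiting stationarity. The function $G$ is accessed through one subgradient per iteration and need not be a finite maximum. When $G$ is a nondegenerate maximum, in particular when it is as smooth as in [1], the limit also satisfies a second-order condition. The theorem applies to each individual problem, however degenerate.

For $m=1$ and $A_1=0$ the method is a perturbed proximal DC algorithm. Thus the question of [10] has a positive answer for a suitable rule for the radii, although we do not analyze the rules used in [10].

The next example shows that the method of [1] must be modified to reach these conclusions.

**Example 1.1.** Let $m=d=q=1$, $A_1=0$, $B=1$, $b=0$ and $H=0$. With the Euclidean proximal term, BPL-ADMM reads
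$$
x_{n+1}=\operatorname{argmin}_t\ f_1(t)+(P'(x_n)-g_n)t+\tfrac12(t-x_n)^2,\qquad g_n\in\partial G(x_n).
$$

1. Let $f_1(t)=|t|+t^2/2$, $P(t)=t$ and $G(t)=|t|$. The choices $x_0=0$ and $g_n=1$ give $x_n=0$ for all $n$, although the objective has derivative $1$ there.
2. Following an example in [6], let $f_1(t)=t^2/2$ on $[-1,1]$ and $+\infty$ elsewhere, $P=0$, and $G(t)=\max\{0,-t\}^a$ with $a\in\{1,2\}$. Every $x_0\in(0,1]$ gives $x_n=2^{-n}x_0$. The limit has a descent direction if $a=1$, and a direction of negative curvature if $a=2$. Neither the choice of subgradients nor a random initial point prevents this.

Section 2 collects the tools. Section 3 presents the algorithm and its analysis. Section 4 treats the two models of [1] and shows that the nondegeneracy condition cannot be dropped. Section 5 concludes.

## 2. Preliminaries

Let $h$ be proper and lower semicontinuous. Its Fréchet and limiting subdifferentials are denoted by $\widehat\partial h$ and $\partial_Lh$. For $K\ge0$ and $x\in\operatorname{dom}h$, put
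$$
\partial^Kh(x):=\{u:\ h(x')\ge h(x)+\langle u,x'-x\rangle-K\|x'-x\|^2\ \text{ for all }x'\}.
$$
This is a closed convex subset of $\widehat\partial h(x)$.

Let $G:\mathbb R^d\to\mathbb R$ be $\beta$-weakly convex, meaning that $G+\frac\beta2\|\cdot\|^2$ is convex. We use the following consequences of convex analysis [15]. The function $G$ is locally Lipschitz. The map $\partial G:=\partial_LG=\partial^{\beta/2}G$ is locally bounded, has closed graph, and has nonempty compact convex values. Moreover,
$$
G(x+h)=G(x)+\max_{g\in\partial G(x)}\langle g,h\rangle+o(\|h\|). \tag{2}
$$

**Lemma 2.1.** *Let $x_n\to x$.*

1. *If $u_n\in\partial^Kh(x_n)$ and $u_n\to u$, then $h(x_n)\to h(x)<+\infty$ and $u\in\partial^Kh(x)$.*
2. *Suppose that $(x_n-x)/\|x_n-x\|\to e$ and that $\bar g$ is the unique maximizer of $\langle\cdot,e\rangle$ on $\partial G(x)$. If $g_n\in\partial G(x_n)$, then $g_n\to\bar g$.*

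*Proof.* (1): Testing the defining inequality at a point of $\operatorname{dom}h$ bounds $h(x_n)$ from above, so $x\in\operatorname{dom}h$. Testing it at $x$ gives $\limsup h(x_n)\le h(x)$. Hence $h(x_n)\to h(x)$, and the inequality passes to the limit.

(2): We have $\langle g_n-\bar g,x_n-x\rangle\ge-\beta\|x_n-x\|^2$. Every cluster point $g$ of the bounded sequence $(g_n)$ therefore lies in $\partial G(x)$ and satisfies $\langle g-\bar g,e\rangle\ge0$. So $g=\bar g$. ∎

A *desingularizing function* is a continuous concave function $\varphi:[0,\varepsilon)\to[0,+\infty)$ with $\varphi(0)=0$ and a positive continuous derivative on $(0,\varepsilon)$. The following lemma is the usual KL summation argument [16, 17], stated for a finite range of indices.

**Lemma 2.2.** *Let $\varphi$ be a desingularizing function, $\delta>0$, $r_n\in[0,\varepsilon)$ and $s_n\ge0$. Suppose that, for $M\le n<N$, we have $r_n-r_{n+1}\ge\delta s_{n+1}^2$, and $\varphi'(r_n)s_n\ge1$ whenever $r_n>0$. Then*
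$$
\sum_{n=M}^Ns_n\le2s_M+\varphi(r_M)/\delta.
$$

*Proof.* Concavity gives $\delta s_{n+1}^2\le s_n(\varphi(r_n)-\varphi(r_{n+1}))$, which also holds if $r_n=0$. Hence $2s_{n+1}\le s_n+(\varphi(r_n)-\varphi(r_{n+1}))/\delta$. Now sum over $n$. ∎

We also use three known results.

**Proposition 2.1.**

1. *([18].) Let $\Psi$ be proper, lower semicontinuous and semi-algebraic, let $\Omega$ be bounded, and let $c\in\mathbb R$. There are $C,\varepsilon>0$ and $\kappa\in[\frac12,1)$ such that $(\Psi-c)^\kappa\le C\operatorname{dist}(0,\partial_L\Psi)$ on $\Omega\cap\{c<\Psi<c+\varepsilon\}$.*
2. *(Straszewicz; see [15, Section 18].) A nonempty compact convex set is the closed convex hull of its exposed points.*
3. *(Lévy's zero–one law [19, Chapter 14].) If $(\mathcal G_k)$ is a filtration and the event $E$ belongs to the $\sigma$-field it generates, then $\mathbb P(E\mid\mathcal G_k)\to\mathbf 1_E$ almost surely.*

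## 3. Proposed algorithm and convergence analysis

Put $A=[A_1|\cdots|A_m]$, $f(x)=\sum_if_i(x_i)$, and
$$
\mathcal L_\rho(x,y,z)=F(x,y)+\langle z,Ax+By-b\rangle+\tfrac\rho2\|Ax+By-b\|^2.
$$
The index $i$ refers to a block and $n$ to an iteration. The letter $C$ denotes nonrandom constants that may change from line to line.

**Assumption 3.1 (Standing assumptions).**

1. $\nabla H$ and $\nabla P$ are Lipschitz with constants $\ell_H$ and $\ell_P$, and $G$ is $\beta$-weakly convex.
2. $\operatorname{Im}(A)\cup\{b\}\subseteq\operatorname{Im}(B)$ and $\lambda:=\lambda_{\min}(B^\top B)>0$.
3. The function $V(x):=F(x,Y(x))$ is coercive, where $Y(x):=(B^\top B)^{-1}B^\top(b-Ax)$.

The first two conditions are those of [1]. The third is implied by the requirement there that $f+P-G$ be coercive and $H$ be bounded below.

The feasible set is the graph of $Y$, so (1) amounts to minimizing $V=U-G$, where $U:=f+P+H\circ Y$. Define
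$$
Z(x):=-B(B^\top B)^{-1}\nabla H(Y(x)),\qquad\Lambda(x):=(x,Y(x),Z(x)).
$$
Then $\nabla(H\circ Y)=A^\top Z$. The map $\Lambda$ is Lipschitz, with a constant $\ell_\Lambda\geq1$, and takes values in $\mathcal W:=\mathbb R^d\times\mathbb R^q\times\operatorname{Im}(B)$.

The parameters are those allowed in [1, Theorem 3.2]. Each $\phi_i$ is $\alpha$-strongly convex with Lipschitz gradient, and $\psi$ is convex with $\ell_\psi$-Lipschitz gradient. We write $D_\phi(t,t')=\phi(t)-\phi(t')-\langle\nabla\phi(t'),t-t'\rangle$. Fix $\bar\mu\ge\mu>0$, $\nu\ge0$ and $\rho>0$, put $\ell_1=\ell_H+\nu\ell_\psi$ and $\ell_2=\nu\ell_\psi$, and require
$$
\delta_x:=\frac{\mu\alpha-\ell_P-\beta}2>0,\qquad\delta_y:=\frac{\lambda\rho-\ell_H}2-\frac{(\ell_1+\ell_2)^2}{\lambda\rho}>0.
$$
In particular, $\lambda\rho>2\ell_H$.

A *sweep* from $v=(x,y,z)\in\mathcal W$ is one iteration of BPL-ADMM. It selects $g\in\partial G(x)$, $\mu'\in[\mu,\bar\mu]$ and $\nu'\in[0,\nu]$, and computes $v^+=(x^+,y^+,z^+)\in\mathcal W$ by
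$$
\begin{aligned}
x_i^+&\in\operatorname{argmin}_t\ f_i(t)+\langle\nabla_iP(x)-g_i+A_i^\top z,t\rangle+\mu'D_{\phi_i}(t,x_i)\\
&\qquad\qquad+\tfrac\rho2\Big\|\sum_{l<i}A_lx_l^++A_it+\sum_{l>i}A_lx_l+By-b\Big\|^2,\\
y^+&=\operatorname{argmin}_t\ H(t)+\langle z,Bt\rangle+\tfrac\rho2\|Ax^++Bt-b\|^2+\nu'D_\psi(t,y),\\
z^+&=z+\rho(Ax^++By^+-b).
\end{aligned}
$$
These minimizers exist. The $y$-subproblem is strongly convex. The $x_i$-subproblem is coercive, because the lower bound on $V$ gives
$$
f_i(t)\ge-\tfrac{\ell_P+\beta}2\|t\|^2-\tfrac{\ell_H}{2\lambda}\|A_it\|^2-C(1+\|t\|).
$$
The *step length* and *merit value* of the sweep are
$$
s^+:=\|v^+-v\|,\qquad L^+:=\mathcal L_\rho(v^+)+\Big(c_0+\frac{\delta_y}2\Big)\|y^+-y\|^2,\quad\text{where } c_0:=\frac{(\ell_1+\ell_2)\ell_2}{\lambda\rho}.
$$

> **Algorithm 3.1 (Perturbed BPL-ADMM).**
>
> ▷ **Step 1.** Choose $v_0\in\mathcal W$, $\tau_0\in(0,\frac12]$, $\bar\sigma\in(0,1]$ and $\underline\gamma\in[0,\frac18]$. Set $\hat v_0=v_0$, $n=1$ and $k=0$.
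>
> ▷ **Step 2.** Perform a sweep from $\hat v_{n-1}$. Call its output $v_n=(x_n,y_n,z_n)$ and its step length $s_n$.
>
> ▷ **Step 3.** If $s_n>\tau_k$, set $\hat v_n=v_n$. Otherwise draw $\gamma_k$ uniformly from $[\underline\gamma,4]$ and $\xi_k$ uniformly from the unit ball of $\mathcal W$, set
> $$n_k=n,\qquad\sigma_k=\bar\sigma\,2^{-k}\tau_k^{\gamma_k},\qquad\hat v_n=v_n+\sigma_k\xi_k,\qquad\tau_{k+1}=\tau_k^2,$$
> and increase $k$ by one. In both cases, increase $n$ by one and return to Step 2.

All draws are independent, and the choices within a sweep are Borel functions of the past. We write $L_n$ for the merit value of the sweep producing $v_n$.

**Remark 3.1 (Discussion of the algorithm).**

1. The values $L_n$ are used only in the analysis. Since $\tau_k=\tau_0^{2^k}$, only $O(\log\log(1/\varepsilon))$ perturbations precede the first step of length at most $\varepsilon$.
2. Perturbing when progress stalls is an idea of [20], and perturbing the linearization point in DC programming is the idea of [10]. The feature introduced here is the law of the radius. With probability bounded away from zero, all remaining radii are so small that the limit is close to $v_{n_k}$. With probability also bounded away from zero, the current radius is large enough to inspect any point that close. The proof plays these two possibilities against each other.

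The next lemma contains all that we need about a sweep. Part (3) is essentially [1, Theorem 3.1(i)], and its proof follows the computation there. Part (2) compares the output with an arbitrary point, and holds even if $x\notin\operatorname{dom}f$.

**Lemma 3.1.** *Under Assumption 3.1, there are $C_0,K,\delta>0$ such that every sweep has the following properties.*

1. *$\|v^+-\Lambda(x^+)\|\le C_0s^+$ and $V(x^+)\le L^+\le V(x^+)+C_0(s^+)^2$. Moreover, some $u\in\partial^KU(x^+)$ satisfies $\|u-g\|\le C_0s^+$.*
2. *For every $x'\in\operatorname{dom}f$, with $\Gamma(x'):=G(x')-G(x)-\langle g,x'-x\rangle$,*
$$
L^++\delta(s^+)^2\le V(x')+\Gamma(x')+C_0\|v-\Lambda(x')\|^2. \tag{3}
$$
3. *If $v$ is the output of a sweep with merit value $L$, then $L^++\delta(s^+)^2\le L$.*

*Proof.* Write $(\Delta x,\Delta y,\Delta z)=v^+-v$. We use $\|By'\|\ge\sqrt\lambda\|y'\|$ for all $y'$, and $\|B^\top z'\|\ge\sqrt\lambda\|z'\|$ for $z'\in\operatorname{Im}(B)$. The last two updates give
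$$
\Delta z=\rho B(y^+-Y(x^+)),\qquad B^\top z^++\nabla H(y^+)=-e, \tag{4}
$$
where $e=\nu'(\nabla\psi(y^+)-\nabla\psi(y))$ satisfies $\|e\|\le\ell_2\|\Delta y\|$ and $\langle e,\Delta y\rangle\ge0$.

For any $v'=(x',y',z')$ with $x'\in\operatorname{dom}f$, and with $r=y'-Y(x')$, Taylor's estimate for $H$ gives
$$
\Big|\mathcal L_\rho(v')-V(x')-\langle B^\top z'+\nabla H(y'),r\rangle-\tfrac\rho2\|Br\|^2\Big|\le\tfrac{\ell_H}2\|r\|^2. \tag{5}
$$
Since $B^\top Z(x')+\nabla H(Y(x'))=0$, it follows that
$$
|\mathcal L_\rho(v')-V(x')|\le C\|v'-\Lambda(x')\|^2. \tag{6}
$$

(1): The first estimate follows from (4), and the upper bound on $L^+$ then follows from (6). By (4), (5) and $\lambda\rho>2\ell_H$,
$$
\mathcal L_\rho(v^+)-V(x^+)\ge-\frac{\|e\|^2}{2(\lambda\rho-\ell_H)}\ge-c_0\|\Delta y\|^2.
$$
This gives the lower bound.

Write the objective of the $i$th subproblem as $f_i+\pi_i$. The Lipschitz constant of $\nabla\pi_i$ is bounded independently of the sweep. Global minimality of $x_i^+$ therefore gives $-\nabla\pi_i(x_i^+)\in\partial^Cf_i(x_i^+)$. Also,
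$$
\nabla\pi_i(x_i^+)=\nabla_iP(x^+)-g_i+A_i^\top Z(x^+)+O(s^+).
$$
So we may take $u=\nabla P(x^+)+A^\top Z(x^+)-(\nabla\pi_i(x_i^+))_{i=1}^m$.

(2): Put $J(\cdot)=\langle z,A\,\cdot\rangle+\frac\rho2\|A\cdot+By-b\|^2$, $w=\nabla P(x)-g$ and $h=x'-x$. Up to a constant, the objective of the $i$th subproblem at $x_i+t$ is
$$
f_i(x_i+t)+\langle w_i+\nabla_iJ(x),t\rangle+\rho\Big\langle A_it,\sum_{l<i}A_l\Delta x_l\Big\rangle+\tfrac\rho2\|A_it\|^2+\mu'D_{\phi_i}(x_i+t,x_i).
$$
Compare $t=\Delta x_i$ with $t=h_i$, sum over $i$, and use the convexity of $J$. This yields
$$
f(x^+)+J(x^+)+\langle w,\Delta x\rangle+\tfrac{\mu\alpha}2\|\Delta x\|^2\le f(x')+J(x')+\langle w,h\rangle+C\|h\|(\|h\|+\|\Delta x\|).
$$
In addition,
$$
\begin{aligned}
(P-G)(x^+)&\le(P-G)(x)+\langle w,\Delta x\rangle+\tfrac{\ell_P+\beta}2\|\Delta x\|^2,\\
(P-G)(x)+\langle w,h\rangle&\le(P-G)(x')+\Gamma(x')+\tfrac{\ell_P}2\|h\|^2.
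\end{aligned}
$$
Adding the three inequalities gives
$$
\mathcal L_\rho(x^+,y,z)+\delta_x\|\Delta x\|^2\le\mathcal L_\rho(x',y,z)+\Gamma(x')+C\|h\|(\|h\|+\|\Delta x\|). \tag{7}
$$

For the remaining updates, expanding the squares and using (4) gives
$$
\begin{aligned}
\mathcal L_\rho(v^+)-\mathcal L_\rho(x^+,y,z)&=H(y^+)-H(y)+\langle B^\top z^+,\Delta y\rangle-\tfrac\rho2\|B\Delta y\|^2+\tfrac1\rho\|\Delta z\|^2\\
&\le\tfrac{\ell_H-\lambda\rho}2\|\Delta y\|^2+\tfrac1\rho\|\Delta z\|^2.
\end{aligned}
$$
Let $\chi=\|B^\top z+\nabla H(y)\|$. By (4), $\sqrt\lambda\|\Delta z\|\le\ell_1\|\Delta y\|+\chi$. Hence
$$
(s^+)^2\le C(\|\Delta x\|^2+\|\Delta y\|^2+\chi^2) \tag{8}
$$
and
$$
L^+\le\mathcal L_\rho(x^+,y,z)-\frac{\delta_y}2\|\Delta y\|^2+\frac{(\ell_1\|\Delta y\|+\chi)^2-\ell_1(\ell_1+\ell_2)\|\Delta y\|^2}{\lambda\rho}. \tag{9}
$$
The last numerator is at most $2\ell_1\chi\|\Delta y\|+\chi^2$. Both $\chi$ and $\|h\|$ are at most $C\|v-\Lambda(x')\|$. Combining (6)–(9), and absorbing the mixed terms by Young's inequality, proves (3).

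(3): Let $a$ be the norm of the $y$-increment in the preceding sweep. Then $\chi\le\ell_2a$ by (4). By the Cauchy–Schwarz inequality, the last fraction in (9) is at most $c_0a^2$. Using (7) with $x'=x$, we obtain
$$
L^+\le L-\delta_x\|\Delta x\|^2-\tfrac{\delta_y}2(\|\Delta y\|^2+a^2).
$$
Now apply (8). ∎

For $R>0$, let
$$
\mathcal S_R:=\{x\in\mathbb B(0,R):\ \partial^KU(x)\cap\partial G(x)\ne\varnothing\}.
$$
By Lemma 2.1(1), $\mathcal S_R$ is compact and $V$ is continuous on it. The same lemma and Lemma 3.1(1) show that, along any sequence of sweeps,
$$
s^+\to0\ \text{ and }\ x^+\to\bar x\in\mathbb B(0,R)\quad\Longrightarrow\quad\bar x\in\mathcal S_R,\quad v^+\to\Lambda(\bar x),\quad L^+\to V(\bar x). \tag{10}
$$

**Theorem 3.1 (Subsequential convergence).** *Let Assumption 3.1 hold. There is $\sigma^*\in(0,1]$, depending on the data, the parameters and $v_0$, with the following property. If $\bar\sigma\le\sigma^*$, then there are nonrandom $R$ and $C$ such that, in every realization of Algorithm 3.1:*

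1. *all $n_k$ are finite, $\|x_n\|\le R$ for $n\ge1$, and*
$$
L_{n_k+1}+\delta s_{n_k+1}^2\le L_{n_k}+C(\sigma_k+\tau_k^2); \tag{11}
$$
2. *$s_n\to0$, $L_n$ has a limit $L_\infty$, and every cluster point of $(v_n)$ has the form $\Lambda(\bar x)$ with $\bar x\in\mathcal S_R$ and $V(\bar x)=L_\infty$. In particular, $L_\infty\in V(\mathcal S_R)$.*

*One may take $\sigma^*=1$ if $G$ is Lipschitz, if $\nabla G$ is Lipschitz, or if $\operatorname{dom}f$ is bounded.*

*Proof.* (1): If some $n_k$ were infinite, then $L_n$ would eventually decrease by at least $\delta\tau_k^2$ at every step. This contradicts $L_n\ge\inf V$.

Apply (3) to the sweep from $\hat v_{n_k}$, with $x'=x_{n_k}$. Since $\|\hat v_{n_k}-\Lambda(x_{n_k})\|\le\sigma_k+C_0\tau_k$, we obtain
$$
L_{n_k+1}+\delta s_{n_k+1}^2\le L_{n_k}+\Gamma_k+C'(\sigma_k^2+\tau_k^2),
$$
where $C'$ depends only on $C_0$ and $\Gamma_k$ is the corresponding value of $\Gamma$.

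By (3) with a fixed $x'$, $L_1$ has a nonrandom upper bound $M$. Choose $R$ such that $\mathbb B(0,R)$ contains the set
$$
\Big\{V\le M+1+C'\sum_k(4^{-k}+\tau_k^2)\Big\}.
$$
Let $\ell\ge1$ be a Lipschitz constant of $G$ on $\mathbb B(0,R+1)$, and put $\sigma^*=1/(4\ell)$. As long as the iterates lie in $\mathbb B(0,R)$, we have $\Gamma_k\le2\ell\sigma_k\le2^{-k-1}$. Since $V(x_n)\le L_n$ and $L_n$ decreases between perturbations, induction shows that they never leave this ball. This also proves (11).

In the three special cases, $\Gamma_k\le C\sigma_k$ holds from the outset. Then $L_n$ has a nonrandom upper bound, and coercivity gives $R$.

(2): The errors in (11) are summable and $L_n$ is bounded below. Hence $L_n$ converges and $\sum s_n^2<+\infty$. The rest follows from (10). ∎

For full convergence we use a KL inequality in which the two subgradients may be taken at different points.

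**Assumption 3.2 (KL condition).** For each $\bar x$ with $\widehat\partial U(\bar x)\cap\partial G(\bar x)\ne\varnothing$, there are $\varepsilon>0$ and a desingularizing function $\varphi$ such that
$$
\varphi'(V(x)-V(\bar x))\,\big(\|u-g\|+\|x-x'\|\big)\ge1 \tag{12}
$$
whenever $x,x'\in\mathbb B(\bar x,\varepsilon)$, $0<V(x)-V(\bar x)<\varepsilon$, $u\in\widehat\partial U(x)$ and $g\in\partial G(x')$.

The condition is *of power type* if at each such $\bar x$ one can take $\varphi(t)=Ct^{1-\kappa}$ for some $\kappa\in[\frac12,1)$. It holds *with exponent $\kappa$* if the same $\kappa$ serves for all $\bar x$.

**Proposition 3.1.** *Let Assumption 3.1 hold.*

1. *Suppose, as in [1, Theorem 3.2], that $\nabla G$ is Lipschitz and $\mathcal F(x,y,z,t):=\mathcal L_\rho(x,y,z)+c_0\|y-t\|^2$ is a KL function. Then Assumption 3.2 holds. If $\mathcal F$ has KL exponent $\kappa$, it holds with exponent $\max\{\kappa,\frac12\}$.*
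2. *If $f_i,H,P,G$ are semi-algebraic, then Assumption 3.2 holds and is of power type.*

*Proof.* (1): At $(\Lambda(x),Y(x))$, the function $\mathcal F$ has value $V(x)$. By (6), it has the Fréchet subgradient $(u-\nabla G(x),0,0,0)$ there. The norm of this vector is at most $\|u-g\|+C\|x-x'\|$. Now apply the KL inequality at $(\Lambda(\bar x),Y(\bar x))$.

(2): We use the lifting of [2, 3]. Let $W=G+\frac\beta2\|\cdot\|^2$, with Fenchel conjugate $W^*$. The function
$$
\Psi(x,w)=U(x)+\tfrac\beta2\|x\|^2-\langle w,x\rangle+W^*(w)
$$
is proper, lower semicontinuous and semi-algebraic. For $x,x'$ near $\bar x$, the vector $w=g+\beta x'\in\partial W(x')$ stays bounded, and
$$
0\le\Psi(x,w)-V(x)\le C\|x-x'\|,\qquad\big(u-g+\beta(x-x'),\,x'-x\big)\in\widehat\partial\Psi(x,w).
$$
Proposition 2.1(1) with $c=V(\bar x)$ gives (12). ∎

The next lemma adapts the uniformization argument of [17].

**Lemma 3.2.** *Let Assumptions 3.1 and 3.2 hold, and let $R>0$. Then $V(\mathcal S_R)$ is countable. For each $c\in\mathbb R$, there are $\varepsilon>0$ and a desingularizing function $\varphi_c$ such that every sweep with $\|x^+\|\le R$ and $c<L^+<c+\varepsilon$ satisfies*
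$$
\varphi_c'(L^+-c)\,s^+\ge1.
$$
*In the power type case one can take $\varphi_c(t)=Ct^{1-\kappa_c}$ with $\kappa_c\in[\frac12,1)$. If Assumption 3.2 holds with exponent $\kappa$, one can take $\kappa_c=\kappa$.*

*Proof.* Suppose that $V$ decreases strictly along a sequence in $\mathcal S_R$. At a cluster point of this sequence, (12) fails with $x'=x$ and $u=g$. So every point of $V(\mathcal S_R)$ is isolated from the right, and this set is countable.

Cover the compact set $\mathcal S_R\cap\{V=c\}$ by finitely many open balls with centers $\bar x_j$ in this set and radii $\varepsilon_j/2$, where $\varepsilon_j$ and $\varphi_j$ come from Assumption 3.2. By (10), there is $\varepsilon\in(0,1)$, smaller than every $\varepsilon_j/2$, such that $x^+$ lies in one of these balls whenever $\|x^+\|\le R$, $s^+\le\varepsilon$ and $|L^+-c|\le\varepsilon$.

Let $r=L^+-c\in(0,\varepsilon)$. If $s^+>\varepsilon$ or $V(x^+)-c<r/2$, then $r\le C(s^+)^2$ by Lemma 3.1(1). Otherwise, (12) and Lemma 3.1(1) give $C\varphi_j'(r/2)s^+\ge1$ for some $j$. Thus
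$$
\varphi_c(r)=C\Big(\sqrt r+\sum_j\varphi_j(r/2)\Big)
$$
works. In the power type case its derivative is at most $Cr^{-\kappa_c}$, where $\kappa_c$ is the largest exponent that occurs. ∎

We now describe the points that the algorithm avoids. For an integer $j\ge1$, call $\bar x\in\operatorname{dom}V$ *$j$-unstable* if the following holds for every $\sigma\in(0,1/j]$: the ball $\mathbb B(\Lambda(\bar x),\sigma/2)$ of $\mathcal W$ contains a ball of radius $\sigma/j$ such that every sweep starting in it satisfies
$$
L^+\le V(\bar x)-\sigma^2/j.
$$
Call $\bar x$ *stable* if it is not $j$-unstable for any $j$.

We say that $G$ is a *nondegenerate maximum* at $\bar x$ if, near $\bar x$, it equals $\max\{G_1,\dots,G_N\}$, where each $G_l$ has a Lipschitz gradient, $G_l(\bar x)=G(\bar x)$, and no $\nabla G_l(\bar x)$ lies in the convex hull of the others. This holds at every point if $G$ has a Lipschitz gradient, or is the sum of such a function and a finite polyhedral convex function.

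**Lemma 3.3.** *Let Assumption 3.1 hold and let $\bar x$ be stable.*

1. *$0\in\widehat\partial V(\bar x)$ and $0\in\widehat\partial\mathcal L_\rho(\Lambda(\bar x))$.*
2. *If $G$ is a nondegenerate maximum at $\bar x$, then*
$$
\limsup_{t\downarrow0}\frac{\min_{\mathbb B(\bar x,t)}V-V(\bar x)}{t^2}=0. \tag{13}
$$
*If in addition $V$ is semi-algebraic, then*
$$
V(x)\ge V(\bar x)-o(\|x-\bar x\|^2)\quad\text{as }x\to\bar x. \tag{14}
$$

*Proof.* (1): Put $K_1=C_0\ell_\Lambda^2$. Let $\bar g$ be a point of $\partial G(\bar x)$ exposed by a unit vector $e$, and suppose that $\bar g\notin\partial^{K_1}U(\bar x)$. Then there are $x'$ and $\varepsilon>0$ with
$$
U(x')-G(\bar x)-\langle\bar g,x'-\bar x\rangle+K_1\|x'-\bar x\|^2=V(\bar x)-2\varepsilon.
$$
For this $x'$, the right side of (3) is continuous in $(v,g)$, and it is at most $V(\bar x)-2\varepsilon$ at $(\Lambda(\bar x),\bar g)$.

Let $\sigma\le1/j$, and let $v$ lie in the ball with center $\Lambda(\bar x)+\frac\sigma4(e,0,0)$ and radius $\sigma/j$. By Lemma 2.1(2), $(v,g)\to(\Lambda(\bar x),\bar g)$ as $j\to\infty$, uniformly in $\sigma$, $v$ and $g\in\partial G(x)$. So $L^+\le V(\bar x)-\varepsilon$ for large $j$, contradicting stability.

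By Proposition 2.1(2), it follows that $\partial G(\bar x)\subseteq\partial^{K_1}U(\bar x)$. Therefore
$$
U(\bar x+h)\ge U(\bar x)+\max_{g\in\partial G(\bar x)}\langle g,h\rangle-K_1\|h\|^2.
$$
Subtracting (2) gives $0\in\widehat\partial V(\bar x)$. The assertion about $\mathcal L_\rho$ follows from (6).

(2): By separation, there are unit vectors $e_l$ and $\eta_0\in(0,1)$ such that
$$
\langle\nabla G_l(x)-\nabla G_{l'}(x),h\rangle>0\qquad\text{for }l'\ne l,\ \|h-e_l\|\le\eta_0,\text{ and }x\text{ near }\bar x. \tag{15}
$$
Suppose that (13) fails. Then there is $a>0$ such that, for every small $\sigma>0$, some $x'$ satisfies
$$
\|x'-\bar x\|\le\sigma/(4\ell_\Lambda),\qquad V(x')\le V(\bar x)-2a\sigma^2.
$$
Choose $l$ with $G_l(x')=G(x')$. Let $\eta\in(0,\frac18]$, and let $v=(x,y,z)$ lie in the ball with center $\Lambda(x')+\eta\sigma(e_l,0,0)$ and radius $\eta\eta_0\sigma$. This ball is contained in $\mathbb B(\Lambda(\bar x),\sigma/2)$.

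Integrating (15) from $x'$ to $x$ shows that $G_l$ is the only active piece at $x$. Hence $g=\nabla G_l(x)$ and $\Gamma(x')\le C\eta^2\sigma^2$. By (3),
$$
L^+\le V(\bar x)-2a\sigma^2+C\eta^2\sigma^2,
$$
with $C$ independent of $\eta$ and $\sigma$. Fixing $\eta$ with $C\eta^2\le a$ contradicts stability. This proves (13).

If $V$ is semi-algebraic, so is the quotient in (13) as a function of $t$. It therefore has a limit as $t\downarrow0$, and this limit must be $0$. This is (14). ∎

**Theorem 3.2 (Full sequential convergence).** *Let Assumptions 3.1 and 3.2 hold, and let $\bar\sigma\le\sigma^*$. Suppose that either*

- *Assumption 3.2 is of power type and $\underline\gamma=0$, or*
- *Assumption 3.2 holds with exponent $\kappa$ and $\underline\gamma\le(1-\kappa)/4$.*

*Then the following hold almost surely for Algorithm 3.1.*

1. *$\sum_n\|v_{n+1}-v_n\|<+\infty$, and $v_n$ converges to a point $v^*=\Lambda(x^*)$.*
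2. *$0\in\widehat\partial\mathcal L_\rho(v^*)$ and $0\in\widehat\partial V(x^*)$.*
3. *If $G$ is a nondegenerate maximum at $x^*$, then $x^*$ satisfies (13), and also (14) when $V$ is semi-algebraic.*
4. *If the exponent is $\frac12$, then for some $\zeta\in(0,1)$,*
$$
\|v_n-v^*\|=O(\zeta^n)\ \text{ if }\underline\gamma>0,\qquad\|v_n-v^*\|=O(\zeta^{\,n/\log^2n})\ \text{ if }\underline\gamma=0.
$$
*If the exponent is $\kappa>\frac12$ and $\underline\gamma>0$, then $\|v_n-v^*\|=O(n^{-\underline\gamma(1-\kappa)/2})$.*

*In particular, with $\underline\gamma=0$, conclusions (1)–(3) hold for all semi-algebraic data satisfying Assumption 3.1.*

*Proof.* Let $\mathcal G_k$ be generated by the draws with index less than $k$. The run up to $v_{n_k}$ is $\mathcal G_k$-measurable.

By Theorem 3.1 and Lemma 3.2, $L_\infty$ takes values in a fixed countable set. It is therefore enough to fix $c$ and argue on the event $E_c=\{L_\infty=c\}$. Write $\kappa=\kappa_c$ and $\theta=1-\kappa\in(0,\frac12]$. Under either hypothesis, $\underline\gamma\le\theta/4$. Constants may depend on $c$.

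*Step 1: Small future perturbations.* Let
$$
Q_k=\{\gamma_l\ge2^{k+1-l}\text{ for all }l\ge k\}.
$$
This event is independent of $\mathcal G_k$, and
$$
\mathbb P(Q_k)\ge\prod_{l\ge1}(1-2^{-l})>\tfrac14.
$$
On $Q_k$ we have $\sigma_l\le2^{-l}\tau_k^2$ for all $l\ge k$. Since $\tau_{l+1}\le\tau_l/2$, summing (11) and using Lemma 3.1(3) gives a constant $C_1$ such that
$$
L_\infty\le L_{n_k}+C_1\tau_k^2\quad\text{on }Q_k. \tag{16}
$$
Thus $\mathbb P(E_c\mid\mathcal G_k)\le\frac34$ on the event $\{L_{n_k}<c-C_1\tau_k^2\}$. By Lévy's law, almost surely on $E_c$,
$$
L_{n_k}\ge c-C_1\tau_k^2\quad\text{for all large }k. \tag{17}
$$

*Step 2: Finite length.* Consider a realization in $E_c$ satisfying (17), and let $k$ be large. Lemma 3.2 gives
$$
\max\{L_n-c,0\}^\kappa\le Cs_n\qquad(n\ge n_k).
$$
In particular, $L_{n_k}-c\le C\tau_k$. For $n_k<n\le n_{k+1}$, put
$$
r_n=L_n-c+C_1\tau_{k+1}^2.
$$
These numbers are nonincreasing by Lemma 3.1(3), and hence nonnegative by (17). For $n_k<n<n_{k+1}$ we have $s_n>\tau_{k+1}\ge\tau_{k+1}^{2\kappa}$. Consequently, for these $n$,
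$$
r_n^\kappa\le Cs_n,\qquad r_n-r_{n+1}\ge\delta s_{n+1}^2. \tag{18}
$$
By (11), $r_{n_k+1}+\delta s_{n_k+1}^2\le C(\sigma_k+\tau_k)$. Apply Lemma 2.2 with $\varphi(t)=Ct^\theta$, and add the length of the perturbation. We obtain a nonrandom $C_2$ such that
$$
\sum_{n=n_k}^{n_{k+1}-1}\|v_{n+1}-v_n\|\le\sigma_k+\sum_{n=n_k+1}^{n_{k+1}}s_n\le C_2(\sigma_k+\tau_k)^\theta. \tag{19}
$$
The right side is summable. Together with Theorem 3.1, this proves (1) and shows that $V(x^*)=c$.

*Step 3: The limit is stable.* As in classical nonconvergence proofs [21], we bound a conditional probability away from one. Fix integers $j$ and $k_0$, and let
$$
\mathcal U=\{\Lambda(\bar x):\ \bar x\text{ is }j\text{-unstable and }V(\bar x)=c\}.
$$
Let $E$ be the event that $L_\infty=c$, that (19) holds for all $k\ge k_0$, and that $v^*$ lies in the closure of $\mathcal U$. We claim that $\mathbb P(E)=0$. We may assume that $\mathcal U\ne\varnothing$.

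For $k\ge k_0$, summing (19) gives a nonrandom $C_3$ such that $\|v_{n_k}-v^*\|<C_3\tau_k^\theta$ on $E\cap Q_k$. Hence $E\cap Q_k$ is contained in the $\mathcal G_k$-measurable event
$$
N_k=\{\operatorname{dist}(v_{n_k},\mathcal U)<C_3\tau_k^\theta\}.
$$
It follows that $\mathbb P(E\mid\mathcal G_k)\le\frac34$ outside $N_k$.

Now fix past draws for which $N_k$ occurs, and pick $\bar v\in\mathcal U$ with $\|v_{n_k}-\bar v\|<C_3\tau_k^\theta$. With probability at least $\theta/16$ we have $\gamma_k\in[\theta/4,\theta/2]$, and then $\sigma_k\ge\bar\sigma2^{-k}\tau_k^{\theta/2}$. Since $2^k\tau_k^{\theta/2}\to0$, for $k$ beyond a nonrandom index this implies
$$
2C_3\tau_k^\theta\le\sigma_k\le1/j,\qquad\sigma_k^2/j>C_1\tau_{k+1}^2.
$$
Thus $\mathbb B(v_{n_k},\sigma_k)$ contains $\mathbb B(\bar v,\sigma_k/2)$. Given such a $\gamma_k$, the point $\hat v_{n_k}$ falls into the ball supplied by $j$-instability with probability $j^{-\dim\mathcal W}$. When it does,
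$$
L_{n_{k+1}}\le L_{n_k+1}\le c-\sigma_k^2/j<c-C_1\tau_{k+1}^2.
$$
If the independent event $Q_{k+1}$ also occurs, then (16) gives $L_\infty<c$, so $E$ fails.

Combining the two cases, for all large $k$ we have
$$
\mathbb P(E\mid\mathcal G_k)\le1-\frac{\theta}{64}\,j^{-\dim\mathcal W}\quad\text{almost surely}.
$$
Lévy's law yields $\mathbb P(E)=0$. Taking the union over $j$ and $k_0$ shows that $x^*$ is almost surely stable. Lemma 3.3 now gives (2) and (3).

*Step 4: Rates.* For large $k$ and $n_k\le n<n_{k+1}$, (19) gives
$$
\|v_n-v^*\|\le C_2\sum_{l\ge k}(\sigma_l+\tau_l)^\theta.
$$
If $\underline\gamma>0$, this is $O(\tau_k^{\underline\gamma\theta})$. If $\underline\gamma=0$, the Borel–Cantelli lemma gives $\gamma_l\ge l^{-2}$ for all large $l$ almost surely, and the bound is $O(\tau_0^{\theta2^k/k^2})$.

Suppose that $\kappa=\frac12$. For $n_k<n<n_{k+1}-1$, (18) gives
$$
r_{n+1}\le C(r_n-r_{n+1}),\qquad r_n\ge\delta\tau_{k+1}^2.
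$$
So $r_n$ decreases geometrically on this range, and $n_{k+1}-n_k=O(\log(1/\tau_{k+1}))=O(2^k)$. Hence $n_{k+1}=O(2^k)$, which yields the first two rates.

For any $\kappa$, (19) gives $(n_{k+1}-n_k-1)\tau_{k+1}\le C$. Thus $n_{k+1}=O(\tau_k^{-2})$, which yields the last rate. ∎

Theorem 3.2 needs a KL inequality of power type, and its rate for $\kappa>\frac12$ is weaker than that of [1]. Both restrictions disappear if one is willing to evaluate $\mathcal L_\rho$ and discard trial steps. The exploration below is ordinary dense search, in the spirit of [22]. What matters is the acceptance test, which can be passed only finitely often.

**Theorem 3.3 (A variant with an acceptance test).** *Let Assumptions 3.1 and 3.2 hold. Let $I$ be an infinite set of positive integers, and let $(\xi_n)_{n\in I}$ be dense in a ball of positive radius centered at $0\in\mathcal W$. Starting from $v_0\in\mathcal W$, obtain $v_{n+1}$ by a sweep from $v_n$, with one exception: for $n\in I$, first try a sweep from $v_n+\xi_n$, and use it instead if $L^+<L_n-s_n$.*

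*Then only finitely many trials are accepted, and $(v_n)$ has finite length and converges to $v^*=\Lambda(x^*)$, where $x^*$ is a local minimizer of $V$. The convergence is R-linear if the exponent is $\frac12$, and $\|v_n-v^*\|=O(n^{-(1-\kappa)/(2\kappa-1)})$ if the exponent is $\kappa>\frac12$.*

*Proof.* The sequence $(L_n)$ decreases to some $c$, and $(x_n)$ is bounded. Put $r_n=L_n-c$. An acceptance at a large index $n$ would give $r_n>s_n$. By Lemma 3.2 and concavity,
$$
1\le\varphi_c'(r_n)s_n<\varphi_c'(r_n)r_n\le\varphi_c(r_n),
$$
which is impossible because $r_n\to0$. So only finitely many trials are accepted. Lemmas 2.2 and 3.2 then give finite length, and (10) gives $v^*=\Lambda(x^*)$ with $V(x^*)=c$.

Suppose that $V(x')<c$ for some $x'$ such that $\Lambda(x')-v^*$ is interior to the ball of trial vectors. By (3) and the local Lipschitz continuity of $G$, there is $\varepsilon>0$ such that $L^+\le c-\varepsilon$ for all sweeps from a neighborhood of $\Lambda(x')$. Infinitely many trials start in this neighborhood. Since $s_n\to0$, infinitely many are accepted, a contradiction. Hence $x^*$ is a local minimizer.

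Finally, put $T_n=\sum_{l\ge n}s_l$. With exponent $\kappa$, Lemmas 2.2 and 3.2 give $T_n\le Cs_n^{(1-\kappa)/\kappa}$ for large $n$. Therefore
$$
T_{n+1}\le T_n-C^{-1}T_n^{\kappa/(1-\kappa)}.
$$
This is the recursion of [16]. For $\kappa=\frac12$ it gives geometric decay. For $\kappa>\frac12$, it shows that $T_n^{-(2\kappa-1)/(1-\kappa)}$ grows by at least a fixed amount at each step while $T_n>0$. Since $\|v_n-v^*\|\le T_n$ for large $n$, the rates follow. ∎

## 4. Applications and a counterexample

In this section we take $\underline\gamma=0$.

### 4.1. RPCA with modified regularization

The robust principal component analysis model of [1, Section 4.1] has
$$
V(L,S)=\|L\|_*+\tau(\|S\|_1-\|S\|_2)+\tfrac\gamma2\|L+S-M\|_F^2,
$$
where $\tau,\gamma>0$, $\|\cdot\|_1$ is the entrywise norm and $\|\cdot\|_2$ is the spectral norm. Here $G=\tau\|S\|_2$ is not differentiable, so [1, Theorem 3.2] does not apply.

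The data are semi-algebraic and $G$ is Lipschitz. Moreover, $V$ is coercive because $\|S\|_1\ge\|S\|_2$. For every $\bar\sigma\in(0,1]$, Algorithm 3.1 therefore converges almost surely to a Fréchet stationary point. The limit satisfies (14) whenever the largest singular value of $S^*$ is positive and simple.

### 4.2. Piecewise quadratic problems

Suppose that the data are semi-algebraic and satisfy Assumption 3.1, that $\bar\sigma\le\sigma^*$, and that $G$ is a nondegenerate maximum at every point. Suppose also that $V$ is the minimum of finitely many functions, each a quadratic plus the indicator of a polyhedron. This covers the relaxed power flow model of [1, Section 4.2] whenever its objective is coercive. Then *Algorithm 3.1 converges almost surely to a local minimizer.*

Indeed, pieces whose value at $x^*$ exceeds $V(x^*)$ can be ignored, by lower semicontinuity. Let $Q$ be the quadratic of any other piece. By (14), $\langle\nabla Q(x^*),h\rangle\ge0$ for every feasible direction $h$ of its polyhedron, and $\langle h,\nabla^2Q\,h\rangle\ge0$ whenever equality holds. For a quadratic program these two conditions are sufficient for local minimality [23].

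### 4.3. A degenerate maximum

The nondegeneracy condition in Theorem 3.2(3) cannot be omitted. Take the setting of Example 1.1 with $d=2$, $x=(t_1,t_2)$ and $P=0$. Let
$$
f_1(x)=|t_2|+\tfrac12\|x\|^2\ \text{ on }[-1,1]^2,\qquad G(x)=\max\{t_2,-t_2,t_1^2\},
$$
with $f_1=+\infty$ elsewhere. Then $V(t_1,0)=-t_1^2/2$, so (13) fails at the origin.

Start from $x_0=(0,\frac12)$. A sweep from a point with $|t_2|>t_1^2$ and $\|x\|\le2$ gives $x^+=x/2$. Hence, unless a perturbation lands in the cusp $\{|t_2|\le t_1^2\}$, the iterates converge to the origin.

Before such a landing, $x_{n_k}=(t_1,t_2)$ satisfies $\|x_{n_k}\|\le\tau_k$ and $|t_2|>2t_1^2$. A perturbation with $\sigma_k\le t_1^2/10$ cannot reach the cusp. A larger one reaches it with probability at most $C(\sigma_k+t_1^2/\sigma_k)$, since its second coordinate must lie in an interval of length $4(t_1^2+\sigma_k^2)$.

The variable $\log\sigma_k$ is uniform on an interval of length $4\log(1/\tau_k)$. The conditional probability of a landing at the $k$th perturbation is therefore at most
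$$
\frac C{\log(1/\tau_k)}\int_{t_1^2/10}^1\Big(\sigma+\frac{t_1^2}\sigma\Big)\frac{d\sigma}\sigma\le\frac{C\,2^{-k}}{\log(1/\tau_0)}.
$$
For small $\tau_0$ these bounds sum to less than one. Thus Algorithm 3.1 converges to the origin with positive probability.

## 5. Conclusion

Occasional perturbations with log-uniform radii remove the differentiability assumption from the full convergence theorem for BPL-ADMM. They also upgrade limiting stationarity to Fréchet stationarity, and to second-order stationarity when $G$ is a nondegenerate maximum. The parameter ranges and the subproblems are unchanged.

The guarantees are asymptotic, and our lower bound on the escape probability deteriorates with the dimension. We do not know whether a scheme without an acceptance test can reach the same conclusions at the sublinear rate of [1] when $\kappa>\frac12$.
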